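# Mixed Equilibria of the Multi-Carrier CDMA Power Control Game Beyond the Pole Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized strategies are studied in the bits-per-joule power control game for multi-carrier CDMA with matched filters and no power limit. The number of carriers $D\ge2$ is fixed, the number of users $K$ grows in proportion to the processing gain $N$, and the efficiency function satisfies a mild regularity condition. Let $\rho$ be the load relative to the pole capacity. For $\rho<1$ and large $N$, a mixed Nash equilibrium exists for all channel gains. For $\rho>1$ and independent Rayleigh fading, with probability tending to one there is none. If each user's gain is the same on all carriers, however, a mixed equilibrium exists at every load.

The cost of such equilibria is then determined. For $\rho>1$ and arbitrary gains, every mixed equilibrium leaves at least $K/D$ users with at most a fraction $(1-\frac1{\rho D})^{mK+o(K)}$ of their interference-free utility, where $m\ge1$ is an explicit step function of $\rho$. The bound is attained at every load other than the jump points of $m$. Finally, for efficiency functions that vanish at least quadratically at zero, the best possible coarse correlated equilibrium is shown to lose a factor exponential in $\rho$ rather than in $\rho N$, and the exponent is found as $\rho\to\infty$.

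## I. Introduction

Energy-efficient uplink power control is commonly modeled as a game in which each terminal maximizes the number of bits it delivers per joule [3], [4]. Meshkati, Chiang, Schwartz, Poor and Mandayam [1] extended this model to multi-carrier CDMA. They showed that a user does best by reaching a target signal-to-interference-plus-noise ratio (SIR) $\gamma^*$ on a single carrier, and that pure Nash equilibria may fail to exist. In particular, a carrier can hold only about $N/\gamma^*$ users at the target. Beyond this *pole capacity*, the powers in their algorithm escalate without settling.

The journal version [2] extends the best-response rule to other linear receivers and also considers pure strategies. Later work introduces a hierarchy among the users, either for two users [5] or with at least as many carriers as users [6]. When the utility is the rate, pure equilibria of the channel selection game always exist [7]. Random power levels have long been used to exploit capture in ALOHA [8], and have been studied there as a game [9]. We know of no earlier analysis of mixed equilibria in the overloaded game of [1].

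Randomization is the standard remedy for a missing pure equilibrium. With several carriers it has a physical effect as well, since a user who hops at random sometimes leaves a carrier free. This raises three questions. Can hopping stabilize a system loaded beyond the pole capacity? What do the resulting equilibria look like? How much energy efficiency can they retain?

We answer these questions for large systems. The main tool is a description of *all* mixed equilibria. On each carrier, the received powers cluster at widely separated levels, which we call rungs. Given that the higher rungs are empty, each rung except the lowest is loaded to the pole capacity. Counting rungs gives the existence threshold under fading and the exact exponent of the efficiency loss.

Section II reviews the single-carrier model and Section III formulates the game. The rungs are derived in Section IV. Existence and efficiency are treated in Sections V and VI, and correlated strategies in Section VII. Section VIII specializes to two carriers, and Section IX concludes.

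## II. Background

Up to a constant factor, a user who reaches SIR $\gamma$ with power $p$ has utility $f(\gamma)/p$, where $f$ is the packet success rate [3]. We assume that $f$ is continuous and increasing, with $f(0)=0$ and $f(\infty)=1$. We also assume that $f(\gamma)/\gamma$ increases strictly up to $\gamma^*$ and decreases strictly afterwards. Define

$$C=\frac N{\gamma^*},\qquad F(x)=\frac{f(\gamma^*x)}{f(\gamma^*)},\qquad \psi(x)=\frac{F(x)}x,\qquad B=\frac1{f(\gamma^*)}.$$

Then $F\le B$, and $\psi$ has its unique maximum at $\psi(1)=1$. Our regularity condition is

$$\omega(\epsilon):=\sup_{0<x\le1}\frac{\psi(\epsilon x)}{\psi(x)}\longrightarrow0\qquad\text{as }\epsilon\to0. \tag{1}$$

The function $f(\gamma)=(1-e^{-\gamma})^M$ used in [1] meets all these assumptions for $M>1$, because $\psi(x)$ is of order $x^{M-1}$ on $(0,1]$.

With matched filters, $n$ users can all reach $\gamma^*$ on one carrier only if $n-1<C$. Without a power limit, a pure equilibrium on $D$ carriers therefore requires $K\le D\lceil C\rceil$.

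## III. The Power Control Game with Random Strategies

User $k$ has gain $h_{k\ell}>0$ on carrier $\ell$ and chooses powers $p_{k\ell}\ge0$. As in [1],

$$\gamma_{k\ell}=\frac{p_{k\ell}h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}},\qquad u_k=\frac{\sum_\ell f(\gamma_{k\ell})}{\sum_\ell p_{k\ell}},$$

and $u_k=0$ for a silent user. As in the simulations of [1], there is no power limit. Finite limits are discussed at the end of Section VI.

In a *mixed equilibrium*, the users draw their power vectors independently, and none can increase $U_k=\mathbb E\,u_k$ by changing its distribution. We call the gains *flat* if $h_{k\ell}$ does not depend on $\ell$. Flat gains may still differ between users.

We use the normalized quantities

$$Q_{k\ell}=\frac{p_{k\ell}h_{k\ell}}{\gamma^*\sigma^2},\qquad I_{k\ell}=1+\frac1C\sum_{j\ne k}Q_{j\ell},\qquad H_{k\ell}=\frac{h_{k\ell}f(\gamma^*)}{\gamma^*\sigma^2}.$$

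Here $H_{k\ell}$ is the best utility of user $k$ when it is alone on carrier $\ell$. The *efficiency* of the user is $\eta_k=U_k/\max_\ell H_{k\ell}$.

Transmitting only on carrier $\ell$, with normalized power $x$, earns $H_{k\ell}V_{k\ell}(x)$, where

$$V_{k\ell}(x)=\frac{\mathbb E\,F(x/I_{k\ell})}{x}=\mathbb E\,\frac{\psi(x/I_{k\ell})}{I_{k\ell}}. \tag{2}$$

This function is positive, continuous and at most $B/x$. It is strictly increasing on $(0,1]$, since $I_{k\ell}\ge1$. Hence it has a maximum $v_{k\ell}$, and its maximizers form a compact subset of $[1,\infty)$. We let $k=0$ stand for a fictitious outsider who faces all $K$ users, and define $I_{0\ell}$, $V_{0\ell}$ and $v_{0\ell}$ accordingly.

Call user $k$ *active* on $\ell$ if $\Pr\{Q_{k\ell}>0\}>0$. The next statement carries the averaging argument of [1, Proposition 1] over to random interference.

**Proposition 1:** The best utility available to user $k$ is $\max_\ell H_{k\ell}v_{k\ell}$. In a mixed equilibrium, each user transmits with probability one. If $k$ is active on $\ell$, then $U_k=H_{k\ell}v_{k\ell}$, and every nonzero point in the support of $Q_{k\ell}$ maximizes $V_{k\ell}$.

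*Proof:* A nonzero power vector earns the average of the numbers $H_{k\ell}V_{k\ell}(Q_{k\ell})$, with weights $p_{k\ell}/\sum_ip_{ki}$. It is optimal exactly when each term of positive weight equals $\max_\ell H_{k\ell}v_{k\ell}$. This value is positive, so silence is not optimal. An equilibrium strategy is almost surely optimal, and the set of maximizers of $V_{k\ell}$ is closed. $\square$

In all asymptotic statements, $f$ and $D\ge2$ are fixed, $N\to\infty$, and

$$\frac K{DC}\to\rho\in(0,\infty).$$

Every $o(1)$ term is uniform over the gains, the equilibria, the users, the carriers and the rungs.

## IV. Structure of the Equilibria

We first show that random interference is almost deterministic on the scale of the largest power in use.

**Lemma 1:** Let $q\ge1$, and let $Y_1,\dots,Y_K$ be independent with values in $[0,q]$. For $k=0,\dots,K$, put

$$Z_k=1+\frac1C\sum_{j\ne k}Y_j,\qquad W_k(x)=\frac{\mathbb E\,F(x/Z_k)}x .$$

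Let $\mu=\mathbb E Z_0$ and $x^\circ=\mu+2qC^{-1/3}$. If $W_k(q)\ge\frac12W_k(x^\circ)$ for some $k$, then

$$\mu W_k(x)=\psi(x/\mu)+o(1)\qquad\text{uniformly over all }k\text{ and }x\ge qC^{-2}. \tag{3}$$

Moreover, any $x\ge qC^{-2}$ with $W_k(x)\ge(1-o(1))W_k(x^\circ)$ satisfies $x=(1+o(1))\mu$.

*Proof:* Since $|\mathbb EZ_k-\mu|\le q/C$, Hoeffding's inequality gives

$$\Pr\{|Z_k-\mu|>2qC^{-1/3}\}\le\pi:=2\exp(-2C^{4/3}/K).$$

As $K=O(C)$, we have $\pi C^2\to0$ and $\mu=O(q)$.

Outside the exceptional event, $Z_k\le x^\circ$, so $W_k(x^\circ)\ge(1-\pi)/x^\circ$. Also $W_k(q)\le B/q$. The hypothesis therefore gives $\mu\ge q/(3B)$ for large $N$. Thus $x^\circ=(1+o(1))\mu$, and $Z_k=(1+o(1))\mu$ outside an event of probability at most $\pi$.

For $x\ge qC^{-2}$, that event contributes at most $\pi BC^2/q=o(1/\mu)$ to $W_k(x)$. The function $t\mapsto\psi(e^t)$ is continuous and tends to zero at $\pm\infty$, so it is uniformly continuous. This proves (3).

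By (3), $\mu W_k(x^\circ)=1+o(1)$. The last assertion follows because $\psi(x/\mu)\ge1-o(1)$ forces $x/\mu\to1$. $\square$

Now fix a mixed equilibrium and a carrier with an active user, and drop the index $\ell$. Let $S_k$ be the support of $Q_k$ with zero removed. The set $S=\bigcup_kS_k$ is a compact subset of $[1,\infty)$.

**Proposition 2:** For large $N$, the set $S$ splits into rungs $R_1,\dots,R_r$, with largest elements $q_1>\dots>q_r$, that have the properties below. Write

$$z_{ki}=\Pr\{Q_k\le q_i\},\qquad y_{ki}=\Pr\{Q_k\in R_i\mid Q_k\le q_i\},\qquad P_i=\prod_{k=1}^Kz_{ki},$$

set $z_{0i}=1$, and say that $k$ *uses* $R_i$ if $S_k\cap R_i\ne\emptyset$.

(a) All $z_{ki}$ are positive, every point of $R_i$ is $(1+o(1))q_i$, and $q_{i+1}<q_iC^{-2}$.

(b) $\sum_ky_{ki}=C(1-1/q_i+o(1))$. In particular, this sum is $(1+o(1))C$ for $i<r$.

(c) $v_k\ge(1-o(1))P_i/(z_{ki}q_i)$ for $k=0,\dots,K$. If $k$ uses $R_i$, then $v_k=(1+o(1))P_i/(z_{ki}q_i)$.

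(d) $v_k\ge v_0$ for all $k$, and $v_k=(1+o(1))v_0$ for active $k$.

(e) If $k$ uses $R_i$, then $z_{ki}\le(1+o(1))P_i^{1/K}$.

*Proof:* We build the rungs from the top. Let $q_i$ be the largest point of $S$ outside the rungs already built, and let $R_i=S\cap[q_iC^{-2},q_i]$. We will show that $R_i\subset[q_i/2,q_i]$. The rest of $S$ is then again compact, so the construction can continue. It ends after finitely many steps because $S\subset[1,q_1]$.

*Higher rungs contribute little.* Let $i\ge2$ and $s=q_{i-1}/(2C)$. If a user other than $k$ has power above $q_i$, then $I_k\ge s$. For $x\le q_i$ we have $x/s\le2/C$. Since $\psi$ is increasing on $(0,1]$, on this event

$$\psi(x/I_k)\le\omega\,\psi(s/I_k),\qquad\text{where }\omega=\omega(2/C)=o(1).$$

By (2), the event contributes at most $\omega V_k(s)\le\omega v_k$ to $V_k(x)$. For $i=1$ the event has probability zero, so the same bound holds.

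Take a user $k$ with $q_i\in S_k$. Since $V_k(q_i)=v_k>\omega v_k$, the other users are all at or below $q_i$ with positive probability. Also $z_{ki}>0$, because $S$ has a gap above $q_i$. Hence all the $z_{ji}$ are positive.

*The next rung.* Let $Y_j$ have the law of $Q_j$ given $Q_j\le q_i$, and use the notation of Lemma 1 with $q=q_i$. By independence,

$$v_k\ge\frac{P_i}{z_{ki}}W_k(x)\qquad\text{for all }k\text{ and }x>0. \tag{4}$$

By Proposition 1 and the bound on the higher rungs,

$$(1-\omega)v_k\le\frac{P_i}{z_{ki}}W_k(x)\qquad\text{for }x\in S_k,\ x\le q_i. \tag{5}$$

Thus each point $x$ in (5) satisfies $W_k(x)\ge(1-\omega)\sup W_k$. Taking $x=q_i$ verifies the hypothesis of Lemma 1. The lemma then shows that every point of $R_i$, including $q_i$, is $(1+o(1))\mu$. This proves (a). The error depends only on $\omega$ and Lemma 1, so it does not accumulate from rung to rung.

Part (c) follows from (3), (4) and (5). For (b), expand the definition of $\mu$:

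$$(1+o(1))q_i=\mu=1+(1+o(1))\frac{q_i}C\sum_ky_{ki}+O(q_iC^{-2}).$$

Divide by $q_i$, and note that $q_i>C^2$ when $i<r$.

*Comparing users.* Since $I_0\ge I_k$ and $F$ is increasing, $v_0\le v_k$. If $R_i$ is the highest rung used by $k$, then $z_{ki}=1$. Applying (c) to $k$ and to the outsider gives $v_k\le(1+o(1))v_0$. This proves (d).

Finally, let $k$ use $R_i$. For an active user $j$, parts (c) and (d) give

$$\frac{P_i}{z_{ji}q_i}\le(1+o(1))v_j\le(1+o(1))v_k\le(1+o(1))\frac{P_i}{z_{ki}q_i},$$

so $z_{ki}\le(1+o(1))z_{ji}$. The same holds for an inactive user, who has $z_{ji}=1$. Taking the geometric mean over $j$ proves (e). $\square$

A user on a low rung is thus betting that all the higher rungs will be empty. By (c), the power it saves balances the small probability of winning that bet.

## V. Existence of Mixed Equilibria

We use Glicksberg's theorem [10]: a game with compact metric strategy sets and continuous payoffs has a mixed equilibrium. If the game is symmetric, it has a symmetric one [11]. Our strategy sets are not compact, so we truncate them and show that the truncation does not bind.

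**Proposition 3:** Let $\rho<1$. For large $N$, a mixed equilibrium exists for every choice of gains. In it, $U_k\ge c\min_\ell H_{k\ell}$ for all $k$, where $c>0$ depends only on $\rho$ and $D$.

*Proof:* Fix $\lambda\in(\rho,1)$, and put

$$\bar q=\frac2{1-\lambda},\qquad\bar I=1+D\bar q,\qquad\bar Q=B\bar I\max_{k,\ell,\ell'}\frac{h_{k\ell'}}{h_{k\ell}}.$$

Restrict each user to one carrier and a normalized power in $[1,\bar Q]$, and take a mixed equilibrium of this game. Some carrier $\ell$ has at most $K/D\le\lambda C$ users in expectation.

Suppose that the largest power $q$ in the supports on $\ell$ exceeds $\bar q$. In the notation of Lemma 1, with $Y_j=Q_{j\ell}$,

$$\mu\le1+\lambda q\le\frac{1+\lambda}2\,q .$$

For large $N$, the power $x^\circ$ lies in $[1,q]$ and is allowed. A user with $q$ in its support therefore has $W_k(q)\ge W_k(x^\circ)$. Lemma 1 gives $q=(1+o(1))\mu$, a contradiction.

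Hence $I_{k\ell}\le\bar I$ almost surely, and every user can earn at least $H_{k\ell}/\bar I$ by using power $\bar I$ on $\ell$. A power above $\bar Q$ on any carrier $\ell'$ earns at most $BH_{k\ell'}/\bar Q\le H_{k\ell}/\bar I$. A power below $1$ is worse than $1$. By Proposition 1, we have an equilibrium of the unrestricted game, and we may take $c=1/\bar I$. $\square$

Below the pole capacity, randomization thus fills all the gaps in existence found in [1], once $N$ is large. Under fading it goes no further.

**Proposition 4:** Let $\rho>1$. Suppose that, for each pair of carriers, the ratios $h_{k\ell}/h_{k\ell'}$ are i.i.d. across users with a fixed law that has no atoms. Then the probability that a mixed equilibrium exists tends to zero. This covers independent Rayleigh fading with arbitrary path losses for the users.

*Proof:* Consider a mixed equilibrium. If user $k$ is active on both $\ell$ and $\ell'$, then Propositions 1 and 2(d) give

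$$\log\frac{h_{k\ell}}{h_{k\ell'}}=\log\frac{v_{0\ell'}}{v_{0\ell}}+o(1).$$

The first term on the right does not depend on $k$. So the log-ratios of all such users lie in one interval of length $o(1)$. By the Glivenko–Cantelli theorem, with probability tending to one, every interval of that length contains only $o(K)$ log-ratios, for every pair of carriers. On this event, any equilibrium has only $o(K)$ users who are active on more than one carrier.

Each remaining user transmits on its own carrier with probability one. It therefore has $y_{kr}=1$ on the lowest rung of that carrier. By Proposition 2(b), each carrier has at most $(1+o(1))C$ such users. Hence $K\le(1+o(1))DC+o(K)$, which contradicts $\rho>1$. $\square$

With flat gains, all users are willing to hop, and there is no limit on the load.

**Proposition 5:** Suppose that the gains are flat and $D\ge2$. For every $K$ and $N$, there is a mixed equilibrium in which each user picks a carrier uniformly and, independently, draws its normalized power from a common law. In this equilibrium, $\eta_k\ge(1-1/D)^{K-1}$ for all $k$.

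*Proof:* Let $\bar Q=B(1-1/D)^{-(K-1)}$. Consider the game in which each user chooses only a power in $[1,\bar Q]$, while the carriers are drawn independently and uniformly. Give user $k$ the payoff $U_k/H_{k1}$. This game is symmetric and continuous, so it has a symmetric mixed equilibrium.

A user is alone on its carrier with probability $(1-1/D)^{K-1}$, so power $1$ earns at least that much. A power above $\bar Q$ earns at most $B/\bar Q$, which is the same number. Powers below $1$ are worse than $1$, and all carriers look alike. By Proposition 1, no deviation in the original game is profitable. $\square$

The second carrier is essential. Suppose that $D=1$ and $K-1\ge C$, and let $x$ be the smallest power in any support. Every user then faces interference at least $x'=1+(K-1)x/C>x$. By (2), power $x'$ is strictly better than $x$, so no mixed equilibrium exists.

## VI. Efficiency Beyond the Pole Capacity

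Define the critical loads

$$\rho_m=\frac1{D\left(1-(1-1/D)^{1/m}\right)},\qquad m=1,2,\dots$$

They increase from $\rho_1=1$ to infinity. For $\rho>1$, let $m$ be the integer with $\rho_m<\rho\le\rho_{m+1}$, and put $\theta=1/(\rho D)=\lim C/K$. Equivalently,

$$(1-\theta)^{m+1}\le1-\frac1D<(1-\theta)^m. \tag{6}$$

**Proposition 6:** Let $\rho>1$.

(i) For arbitrary gains, every mixed equilibrium has at least $K/D$ users with

$$\eta_k\le\left(1-\frac1{\rho D}\right)^{mK+o(K)}. \tag{7}$$

If the gains are flat, (7) holds for every user.

(ii) If the gains are flat and $\rho\ne\rho_{m+1}$, then for large $N$ the equilibrium of Proposition 5 has exactly $m+1$ rungs on each carrier. It attains (7) with equality for every user.

*Proof:* (i) Every user transmits with probability one, so some carrier has at least $K/D$ users in expectation. Apply Proposition 2 to this carrier. By definition,

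$$z_{ki}=\prod_{t<i}(1-y_{kt}). \tag{8}$$

For $t<r$, part (b) gives $\sum_ky_{kt}=(\theta+o(1))K$. The arithmetic-geometric mean inequality then gives

$$P_i^{1/K}\le(1-\theta+o(1))^{i-1}.$$

By (b) and (e), for $i\le m$ the expected number of users on $R_i$ is

$$\sum_kz_{ki}y_{ki}\le\left(\theta(1-\theta)^{i-1}+o(1)\right)K .$$

If $r\le m$, the carrier has at most $(1-(1-\theta)^m+o(1))K$ users in expectation. By (6), this is less than $K/D$ for large $N$. Hence $r\ge m+1$.

Let $k$ use $R_{m+1}$. We apply (c), the bound $q_{m+1}\ge1$, and the same inequality of means to the other $K-1$ users:

$$v_k\le(1+o(1))\prod_{t=1}^m\prod_{j\ne k}(1-y_{jt})\le(1+o(1))(1-\theta+o(1))^{m(K-1)} .$$

By (d), every user $j$ active on this carrier has $v_j=(1+o(1))v_k$. There are at least $K/D$ such users, and each has $\eta_j\le v_j$ by Proposition 1. This proves (7).

Now suppose that the gains are flat. Any user $j$ is active on some carrier $\ell'$, and so

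$$\eta_j=v_{j\ell'}\le(1+o(1))v_{0\ell'}\le(1+o(1))v_{k\ell'}\le(1+o(1))\eta_k .$$

Thus (7) holds for all users.

(ii) By symmetry, we may write $z_{ki}=z_i$ and $y_{ki}=y_i$. By (b), $y_i=\theta+o(1)$ for $i<r$. Each carrier has $K/D$ users in expectation, so $r\ge m+1$ as above.

A user is absent from a given carrier with probability $1-1/D$, so every $z_i$ is at least $1-1/D$. If $r\ge m+2$, then (8) gives $z_{m+2}=(1-\theta)^{m+1}+o(1)$. This is impossible, because the first inequality in (6) is now strict. Hence $r=m+1$ and $z_r=(1-\theta)^m+o(1)$.

From $z_r(1-y_r)=1-1/D$ and the same strict inequality, $y_r$ tends to a limit smaller than $\theta$. Part (b) gives $1/q_r=1-y_r/\theta+o(1)$, so $q_r$ is bounded. Finally, by (c),

$$\eta_k=v_k=(1+o(1))\frac{z_r^{K-1}}{q_r}=(1-\theta)^{mK+o(K)}.\qquad\square$$

Away from the critical loads, the exponent in (7) is therefore the best possible over all gains and all mixed equilibria. The transition at the pole capacity is abrupt. With flat gains, efficiency is bounded away from zero for $\rho<1$ by Proposition 3. Just above $\rho=1$, it is already exponentially small, at a rate close to that of $(1-1/D)^K$.

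These results also apply under a finite power limit $P_{max}$. A power above $P_{max}$ earns less than $1/P_{max}$. So an equilibrium of the limited game with $U_k\ge1/P_{max}$ for all $k$ is also an equilibrium of the unlimited game.

For $\rho>1$, every mixed equilibrium of the limited game therefore satisfies (7) for $K/D$ users, or leaves some user with $U_k<1/P_{max}$. In the setting of Proposition 4, with probability tending to one, the second alternative holds for every $P_{max}$ and every equilibrium.

## VII. Correlated Strategies

The loss in (7) is exponential in $N$ because many independent users must vacate a rung together. We now remove independence. A *coarse correlated equilibrium* [12] is a joint law of the power vectors under which no user gains by committing in advance to a fixed power vector. This notion includes mixed and correlated equilibria.

In this section only, assume also that $f(\gamma)=O(\gamma^2)$ as $\gamma\to0$. Then

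$$w=\sup_{x>0}\frac{\psi(x)}x\qquad\text{and}\qquad a=\int_0^\infty\psi(x)\frac{dx}x$$

are finite. Let $\eta^c$ be the supremum of $\min_k\eta_k$ over all gains and all coarse correlated equilibria.

**Proposition 7:** For every $\delta>0$, every sufficiently large fixed $\rho$, and all large $N$,

$$(1-\delta)\frac{a\rho}w\le\log\frac1{\eta^c}\le(1+\delta)\frac{a\rho}w .$$

The right-hand inequality is achieved with flat gains.

*Proof:* Fix a small $\epsilon>0$.

*Lower bound.* We average the equilibrium condition over a range of deviations, as in smoothness arguments for auctions [13]. Take a coarse correlated equilibrium, and put

$$\eta=\min_k\eta_k,\qquad T_\ell=I_{0\ell},\qquad\nu_\ell=\max\{\eta,v_{0\ell}\}\le1 .$$

The equilibrium condition and $I_{k\ell}\le T_\ell$ give $U_k\ge H_{k\ell}\nu_\ell$ for all $k$ and $\ell$.

Let $G_{k\ell}=F(Q_{k\ell}/I_{k\ell})/Q_{k\ell}$, with $G_{k\ell}=0$ when $Q_{k\ell}=0$. Then $U_k\le\sum_\ell H_{k\ell}\mathbb EG_{k\ell}$. Dividing by $U_k$ and summing over $k$ gives

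$$K\le\sum_\ell\frac1{\nu_\ell}\,\mathbb E\sum_kG_{k\ell}. \tag{9}$$

Write $s_k=Q_{k\ell}/(CT_\ell)$, so that $\sum_ks_k<1$ and $I_{k\ell}=(1-s_k)T_\ell$. Use $F(x)\le wx^2$ for the users with $s_k\le\epsilon$, and $F\le B$ for the fewer than $1/\epsilon$ others. This gives

$$\sum_kG_{k\ell}\le\frac\Lambda{T_\ell},\qquad\Lambda=\frac{wC}{(1-\epsilon)^2}+\frac B{C\epsilon^2}.$$

By (9), some carrier, whose index we drop, has $\mathbb E[1/T]\ge\nu K/(D\Lambda)$.

On the other hand, $\mathbb E[\psi(x/T)/T]\le\nu$ for every $x$. Integrate this against $dx/x$ over $[\epsilon,1/(\epsilon\nu)]$. With $a_\epsilon=\int_\epsilon^{1/\epsilon}\psi(x)\,dx/x$, we obtain

$$a_\epsilon\,\mathbb E\left[T^{-1}\mathbf 1\{T\le1/\nu\}\right]\le\nu\log\frac1{\epsilon^2\nu}.$$

The event $T>1/\nu$ adds at most $\nu$ to $\mathbb E[1/T]$. Therefore

$$\log\frac1\eta\ge\log\frac1\nu\ge a_\epsilon\left(\frac K{D\Lambda}-1\right)-2\log\frac1\epsilon .$$

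Since $K/(D\Lambda)\to(1-\epsilon)^2\rho/w$, the left-hand inequality follows for small $\epsilon$ and large $\rho$.

*Construction.* Take flat gains. Choose $b>0$ with $\psi(b)/b\ge(1-\epsilon)w$, and put

$$n=\lfloor C/b\rfloor,\qquad\log\tau=\frac{a\rho}{(1-\epsilon)^3w}.$$

For large $\rho$ we have $nD\le K$. Draw $t$ uniformly from $[0,\tau]$, and independently draw $D$ disjoint groups of $n$ users uniformly at random. Group $\ell$ transmits on carrier $\ell$ with normalized power $bt$. All other users are silent.

Every $I_{k\ell}$ lies between $c(1+t)$ and $1+t$, where $c=1-2b/C$. In units of $H_{k1}$, a deviation to power $x$ on any carrier earns at most

$$\frac1{c\tau}\int_0^\tau\psi\!\left(\frac x{c(1+t)}\right)\frac{dt}{1+t}\le\frac a{c\tau}.$$

Deviations that use several carriers earn averages of such payoffs. For large $\rho$, following the joint law earns at least

$$\frac{nD}{K\tau}\int_0^\tau\psi\!\left(\frac{bt}{1+t}\right)\frac{dt}{1+t}\ge(1-o(1))\frac{(1-\epsilon)\psi(b)\log\tau}{b\rho\tau}\ge(1-o(1))\frac a{(1-\epsilon)\tau}.$$

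For large $N$, this is a coarse correlated equilibrium with $\eta_k\ge a/\tau$ for every $k$. The right-hand inequality follows. $\square$

## VIII. Special Case of Two Carriers

Let $D=2$ with flat gains. By Proposition 6, away from the critical loads the best mixed equilibrium has efficiency $e^{-(E(\rho)+o(1))C}$, where

$$E(\rho)=2\rho\,m\log\frac{2\rho}{2\rho-1}.$$

| Load $\rho$ | Rungs in the symmetric equilibrium | $E$ at left end | $E$ at right end |
|---|---|---|---|
| $1$ to $1.707$ | 2 | 1.386 | 1.183 |
| $1.707$ to $2.424$ | 3 | 2.367 | 2.240 |
| $2.424$ to $3.143$ | 4 | 3.360 | 3.267 |

The exponent jumps upward at each critical load and decreases between them. Within each interval, adding users therefore makes the best equilibrium exponentially *more* efficient. The expected occupancy of each upper rung, given that the higher ones are empty, stays near $C$. When this occupancy is spread over more users, the rung is more likely to be empty.

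For example, take $\rho=3/2$. In the limit, each user chooses the upper rung of a given carrier with probability $1/3$ and its lower rung with probability $1/6$. The lower rung is at four times the interference-free power. The upper rung is at $(3/2)^{K+o(K)}$ times that power, and every user has efficiency $(2/3)^{K+o(K)}$.

## IX. Conclusion

We have determined how far randomization extends the equilibria of [1] in large systems with matched filters, a fixed number of carriers and no power limit. Mixed equilibria exist for all gains below the pole capacity. Above it, they disappear with high probability under Rayleigh fading, but survive at every load when the gains are flat. Any mixed equilibrium above the pole capacity costs at least $K/D$ users an exponential factor in efficiency, and the exponent in (7) is sharp except possibly at the critical loads. For efficiency functions that vanish at least quadratically, coarse correlation can remove the dependence of the exponent on $N$, but not its linear growth in the load.

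We have not settled existence at $\rho=1$, the exponent at the critical loads, or the best efficiency of correlated equilibria that are not coarse.

## References

[1] F. Meshkati, M. Chiang, S. C. Schwartz, H. V. Poor and N. B. Mandayam, "A non-cooperative power control game for multi-carrier CDMA systems," *Proc. IEEE WCNC*, 2005. arXiv:cs/0501064.

[2] F. Meshkati, M. Chiang, H. V. Poor and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multicarrier CDMA systems," *IEEE J. Sel. Areas Commun.*, vol. 24, pp. 1115–1129, 2006.

[3] D. J. Goodman and N. B. Mandayam, "Power control for wireless data," *IEEE Pers. Commun.*, vol. 7, pp. 48–54, 2000.

[4] C. U. Saraydar, N. B. Mandayam and D. J. Goodman, "Efficient power control via pricing in wireless data networks," *IEEE Trans. Commun.*, vol. 50, pp. 291–303, 2002.

[5] M. Haddad, P. Wiecek, O. Habachi and Y. Hayel, "On the two-user multi-carrier joint channel selection and power control game," arXiv:1408.4178.

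[6] P. Wiecek, M. Haddad, O. Habachi and Y. Hayel, "Toward fully coordinated multi-level multi-carrier energy efficient networks," arXiv:1502.01157.

[7] S. M. Perlaza, S. Lasaulce and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP J. Wireless Commun. Netw.*, 2013:15.

[8] J. J. Metzner, "On improving utilization in ALOHA networks," *IEEE Trans. Commun.*, vol. 24, 1976.

[9] E. Altman, D. Barman, A. Benslimane and R. El Azouzi, "Slotted Aloha with priorities and random power," *Proc. IFIP Networking*, 2005.

[10] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.

[11] J. G. Becker and D. S. Damianov, "On the existence of symmetric mixed strategy equilibria," *Economics Letters*, vol. 90, pp. 84–87, 2006.

[12] H. Moulin and J.-P. Vial, "Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon," *Int. J. Game Theory*, vol. 7, pp. 201–221, 1978.

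[13] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *Proc. ACM STOC*, 2013.
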